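# Exact conditions for low-dimensional linear dynamics in strongly low-rank Gaussian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with a few dominant connectivity directions need not produce low-dimensional activity. Wan and Rosenbaum showed that a strongly low-rank network can respond low-dimensionally to slow, high-dimensional input only if the matrix of overlaps between its dominant left and right singular vectors is nearly singular. They left the converse open. We settle it for linear networks with a fixed stability margin and i.i.d. inputs, whose connectivity is a strong matrix of fixed rank plus a subcritical i.i.d. Gaussian matrix. The converse is true in the quasi-steady state approximation. For the exact covariance under smooth input, a bounded number of principal components dominate if and only if the overlap matrix is asymptotically singular *and* the correlation time of the input diverges. For a fixed, positive input spectrum, amplified components form geometric ladders, which we count to leading order. For rough inputs, we find the sharp rate of spectral decay above which the overlap matrix decides whether any amplification occurs. Below this rate, even networks with equal dominant row and column spaces can be low-dimensional.

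## I. Introduction

Connectivity in many real networks is dominated by a few singular values [1]. When such a network is driven by high-dimensional input, is its activity dominated by a few principal components?

Wan and Rosenbaum [2] approached this question through the recurrent alignment matrix [3], $P=V^TU$, where $U$ and $V$ hold the dominant left and right singular vectors. Their main result (Claim 1 of [2]) says that low-dimensional dynamics require $P$ to have an asymptotically small singular value. It is derived in a quasi-steady state approximation. They asked for a proof of the converse or a counterexample, and they argued in their Appendix E that the result extends to fast inputs.

Other work describes the covariance of random networks one frequency at a time [4], of low-rank networks with no random part [5], or of random networks with no low-rank part [6,7]. The question above involves a strong low-rank part, a random part and a band of frequencies together. As we show, their interaction changes the answer.

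We study stable linear networks of fixed dominant rank $r$, with a Gaussian random part and i.i.d. inputs. The dominant singular values may diverge at arbitrary rates. We first prove the converse in the quasi-steady state approximation and find the order of every principal component variance. We then remove the approximation. For smooth inputs, we obtain a necessary and sufficient condition for low-dimensional dynamics. It shows that the converse fails at every fixed input timescale, because each amplified direction spreads into a ladder of directions. We count these directions with the exact leading constant.

Finally, we show that the extension to fast inputs is false in general, and we find the optimal power-law decay of the input spectrum under which it holds. For white noise it fails at rank two. For Ornstein–Uhlenbeck noise it holds at rank two and fails at rank three. All claims are proved in the appendices.

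## II. Two networks in which input frequency matters

We begin with two examples of the model

$$\frac{d\mathbf z}{dt}=-\mathbf z+W\mathbf z+\mathbf x(t),\qquad W=W_0+W_1,\qquad W_1=\frac{\rho}{\sqrt N}Z. \tag{1}$$

Here $Z$ is an $N\times N$ matrix of independent standard normal entries, and $0<\rho<1$ is fixed.

First take $W_0=\sigma\mathbf u\mathbf v^T$ with orthogonal unit vectors, so that $P=0$. Let $1\ll\sigma\le\kappa\sqrt N$, with $\kappa$ small enough that stability is likely. At frequency $\omega$, and with $s=1+i\omega$, the network amplifies input into the direction

$$(sI-W_1)^{-1}\mathbf u=\sum_{k\ge0}s^{-k-1}W_1^k\mathbf u .$$

The vectors $W_1^k\mathbf u$ are nearly orthogonal, so this direction turns as $\omega$ changes. A static input excites one amplified direction, but a band of frequencies excites many. Claim 3 will show that their number grows like $\log\sigma$.

Next take $W_0=\sigma_1\mathbf u_1\mathbf u_2^T-\sigma_2\mathbf u_2\mathbf u_1^T$ with orthonormal $\mathbf u_1,\mathbf u_2$. This matrix is EP, meaning that its row and column spaces agree, so all singular values of $P$ equal one. It has a resonance at frequency $\sqrt{\sigma_1\sigma_2}$, whose orbits are long, thin ellipses when $\sigma_1\gg\sigma_2$. The quasi-steady state does not see this resonance, but white noise excites it. This is the simplest case of the construction behind Claim 4.

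## III. General conditions for low-dimensional dynamics

We write $\sigma_j(M)$ for the $j$th largest singular value of $M$. The notation $X\asymp Y$ means that $X/Y$ and $Y/X$ are bounded in probability as $N\to\infty$.

### A. Assumption 1: The network is stable with a margin.

Fix $0<d<1-\rho$. Let $\mathcal S$ be the event that every eigenvalue of $W$ has real part at most $1-d$. We assume $\liminf\Pr(\mathcal S)>0$ and condition on $\mathcal S$.

### B. Assumption 2: The connectivity is strongly low rank.

The matrix $W_1$ is as in Eq. (1). The matrix $W_0=U\Sigma V^T$ is deterministic, with fixed rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r\to\infty$. We set

$$P=V^TU,\qquad p=\sigma_r(P),\qquad A(s)=s\Sigma^{-1}-P.$$

### C. Assumption 3: Inputs are i.i.d. and have power at every frequency.

The components of $\mathbf x(t)$ are i.i.d. stationary processes, independent of $W$. Their spectral density $c(\omega)$ is even, bounded, continuous and positive. White noise is allowed. We call $c$ *smooth* if it decays faster than every power of $\omega$.

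With $R(s)=(sI-W)^{-1}$, the stationary covariance of $\mathbf z$ is

$$C=\int_{-\infty}^{\infty}R(1+i\omega)R(1+i\omega)^*\,c(\omega)\,d\omega. \tag{2}$$

The quasi-steady state approximation replaces it by $C_{\rm qs}=R(1)R(1)^T$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the covariance under discussion. We call the dynamics *low-dimensional* if $\lambda_{k+1}/\lambda_1\to0$ in probability for some fixed $k$. Equivalently, the largest of the first $k$ ratios $\lambda_j/\lambda_{j+1}$ diverges. This is the gap definition of [2], except that the position of the gap may vary within a bounded range.

### D. The converse holds in the quasi-steady state.

**Claim 1.** *Under Assumption 2, the eigenvalues of $C_{\rm qs}$ satisfy, for $1\le k\le r$,*

$$\lambda_k\asymp\big[\sigma_{r+1-k}(\Sigma^{-1}-P)+N^{-1/2}\big]^{-2},\qquad \lambda_{r+1}\asymp\lambda_{N-r}\asymp1,\qquad \lambda_{N+1-k}\asymp\sigma_k^{-2}.$$

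*In particular, the quasi-steady dynamics are low-dimensional if and only if $p\to0$.*

Thus each vanishing singular value of $P$ produces exactly one diverging variance. The random part caps that variance at order $N$.

### E. The exact dynamics also require a diverging correlation time.

**Claim 2.** *Under Assumptions 1–3, let $c(\omega)=\tau_xc_0(\tau_x\omega)$, where $c_0$ is a fixed smooth spectral density and $\tau_x=\tau_x(N)\ge1$. The dynamics with covariance (2) are low-dimensional if and only if*

$$p\to0\quad\text{and}\quad\tau_x\to\infty .$$

*In that case $\lambda_{r+1}/\lambda_1\to0$ in probability.*

No relation is needed between the growth rates of $\tau_x$, $N$ and the $\sigma_k$. Conversely, no fixed value of $\tau_x$ is large enough.

### F. At a fixed input timescale, amplified components form ladders.

Each $j\times j$ minor of $A(s)$ is a polynomial in $s$. Let $\Delta_j>0$ be the largest absolute value of a coefficient of any such minor, and set $\Delta_0=1$. Define

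$$a_j=\frac{\Delta_j}{\Delta_{j-1}},\qquad g_j=\frac1{a_j+N^{-1/2}},\qquad g=\max_jg_j,\qquad q=\frac{\rho}{1+\sqrt{1-\rho^2}}.$$

The *gains* $g_j$ are deterministic. Lemma 3 shows that the $a_j$ are comparable to the singular values of $A(s_0)$ for some $s_0\in[1,2]$. Hence $g\to\infty$ exactly when $p\to0$. If $\sigma_r$ is at least of order $\sqrt N$, then simply $g_j\asymp[\sigma_j(P)+N^{-1/2}]^{-1}$.

Let $n(t)$ be the number of eigenvalues of $C$ larger than $t$, and put

$$\Phi(t)=\sum_{j=1}^r\frac{\max\{0,\log(g_j^2/t)\}}{2\log(1/q)}.$$

**Claim 3.** *Let Assumptions 1–3 hold, with $c$ independent of $N$.*

*(a) For every $\eta,\theta\in(0,1)$ there is a constant $K$ such that, for large $N$ and with probability at least $1-\theta$,*

$$(1-\eta)\Phi(t)-K\le n(t)\le(1+\eta)\Phi(t)+K\qquad\text{for all }t\ge K.$$

*(b) If $c$ is smooth, then $\lambda_k\asymp g^2$ for every fixed $k$. Moreover, $\operatorname{tr}C\asymp N$, and the participation ratio satisfies*

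$$\frac{(\operatorname{tr}C)^2}{\operatorname{tr}C^2}\asymp\frac{N^2}{N+g^4}.$$

To leading order on a logarithmic scale, the amplified variances therefore form the $r$ ladders $g_j^2,\ g_j^2q^2,\ g_j^2q^4,\dots$. The spacing depends only on $\rho$, and not on the input spectrum.

### G. Rough inputs obey the alignment criterion only above a sharp threshold.

Set $\alpha_1=0$ and

$$\alpha_r=2r-4+2\lfloor r/2\rfloor\qquad(r\ge2),$$

so that $\alpha_2=2$, $\alpha_3=4$ and $\alpha_4=8$.

**Claim 4.** *Let $c$ satisfy Assumption 3 and be independent of $N$.*

*(a) Let Assumptions 1 and 2 hold, and suppose $c(\omega)=O(|\omega|^{-\alpha_r})$ as $|\omega|\to\infty$. If $\liminf p>0$, then $\lambda_1\asymp\lambda_{N-r}\asymp1$. If $p\to0$, then $\lambda_1\to\infty$ in probability.*

*(b) Let $r\ge2$, and suppose $\inf_\omega(1+|\omega|)^\alpha c(\omega)>0$ for some $\alpha<\alpha_r$. Then there are EP matrices $W_0$ satisfying Assumption 2 for which $\Pr(\mathcal S)\to1$ and $\lambda_2/\lambda_1\to0$ in probability.*

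The networks in part (b) have $p=1$, yet one principal component dominates every other. Part (b) concerns the exact covariance, so it is consistent with the quasi-steady result of [2].

## IV. Strong coupling and modular networks

Weights of order $1/\sqrt N$ naturally give $\sigma_k\asymp\sqrt N$. Suppose that, in this scaling, $m$ singular values of $P$ are $O(N^{-1/2})$ and the others are bounded below. The quasi-steady covariance then has $m$ diverging eigenvalues. For the exact covariance under Assumptions 1–3 with fixed $c$, Claim 3 gives

$$\frac{n(t_N)}{\log N}\to\frac{m}{2\log(1/q)}$$

in probability, whenever $t_N\to\infty$ and $\log t_N=o(\log N)$. For $\rho=1/2$ we have $q^{-2}\approx14$, and the count is about $0.38\,m\log N$. Such a steep ladder could easily look like a gap in a network of moderate size.

A modular network with $r$ populations has $W_0=OBO^T$, where the columns of $O$ are normalized population indicators. If $B$ is invertible, then $W_0$ is EP. Under our assumptions, Claim 4(a) rules out diverging variances for two populations driven by Ornstein–Uhlenbeck noise, which has $\alpha=2$. The examples in Claim 4(b) can be built with any $O$, if the signs of $B$ are unrestricted. Modularity therefore gives no such guarantee for three populations, or for two populations driven by white noise.

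## V. Discussion

We have separated two phenomena that coincide in the quasi-steady state. Under smooth input, a small singular value of $P$ is what produces diverging variance. Confining that variance to boundedly many components also requires a diverging correlation time. Rough inputs add a second source of amplification, high-frequency resonance, which $P$ does not detect.

Our results concern linear dynamics, fixed rank and $\rho>0$. We used the Gaussian ensemble from the main examples of [2], whose general statement does not specify a distribution for $W_1$. The final equivalence in Claim 1 and all of Claim 4(a) need less. They hold for any real $W_1$ that gives a stable network and satisfies Lemma 1(a,b), with $N^{-1/2}$ replaced by any null sequence. We have not extended the ladder law to other ensembles, and we have not classified all low-dimensional networks under rough input.

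## Appendix A: Comparison to previous work

Hu and Sompolinsky [4] studied the covariance at a single frequency, where a low-rank change in connectivity makes a low-rank change in covariance. Claim 3 shows that integrating over frequency can produce an unbounded number of outliers. Mastrogiuseppe, Carmona and Machens [5] studied the equal-time covariance with $W_1=0$, where there are no ladders. Ahmadian, Fumarola and Miller [8] computed average response power for structured plus random connectivity, including balanced amplification [9]. They did not compute the principal component variances considered here. Feng [6] and Zavatone-Veth [7] obtained equal-time spectral laws with $W_0=0$.

Several of our tools are standard. The reduction to an $r\times r$ determinant is used by Tao [10], who also found random outlier eigenvalues for perturbations of norm $\sqrt N$. See also [11]. Lemma 1(d) is the familiar Hessenberg reduction of a Gaussian matrix. Geometric decay of Gramian eigenvalues, and its relation to conformal maps and approximation of analytic functions, are classical [12–14]. The constant $q$ comes from that theory. Our contribution is the set of matching upper and lower bounds for the recurrent network, uniform in $W_0$, and the resulting Claims 1–4.

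## Appendix B: Estimates for the random part

Put $\epsilon=N^{-1/2}$, $G(s)=(sI-W_1)^{-1}$, and

$$E(s)=V^T(sG(s)-I)U,\qquad L(s)=A(s)-E(s).$$

The determinant lemma and Woodbury's identity give

$$\det(sI-W)=s^{-r}\det\Sigma\,\det(sI-W_1)\det L(s),\qquad R=G+sGUL^{-1}V^TG. \tag{B1}$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{col}U+\operatorname{col}V$.

**Lemma 1.** *Fix $\rho_1\in(\rho,1)$ and $\theta>0$, and let $s_0=s_0(N)\in[1,2]$ be deterministic. There is a constant $K$ such that, for large $N$, the following hold with probability at least $1-\theta$.*

*(a) $\|W_1^k\|\le K\rho_1^k$ for all $k\ge0$, and $\|G(s)\|\le K/|s|$ for $|s|\ge\rho_1$.*

*(b) $\|\Pi(sG(s)-I)\Pi\|\le K\epsilon/|s|$ for $|s|\ge\rho_1$. In particular, $\|E(s)\|\le K\epsilon/|s|$.*

*(c) $|\det L(s_0)|\ge K^{-1}\prod_j[\sigma_j(A(s_0))+\epsilon]$.*

*(d) For $\ell=\lceil\log^2N\rceil$, all $r\ell$ singular values of $[U,(W_1/\rho)U,\dots,(W_1/\rho)^{\ell-1}U]$ are at least $1/2$.*

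*Proof.* (a) Bai and Yin [15] proved that $\limsup_N\|(Z/\sqrt N)^k\|\le k+1$ almost surely for each fixed $k$. Choose $\rho'\in(\rho,\rho_1)$ and $k_0$ with $(k_0+2)\rho^{k_0}<\rho'^{\,k_0}$. Submultiplicativity gives $\|W_1^k\|\le K\rho'^{\,k}$ for all $k$, with probability tending to one. Now sum the Neumann series.

(b) Split $W_1$ into independent Gaussian blocks $X_{ij}$ along the range and kernel of $\Pi$. The compression of $G(s)$ to the range is $(sI-X_{11}-Y(s))^{-1}$, where

$$Y(s)=X_{12}(sI-X_{22})^{-1}X_{21}.$$

Apply (a) to $X_{22}$ with a radius $\rho_0\in(\rho,\rho_1)$, and condition on $X_{22}$. On $|s|=\rho_0$,

$$\mathbb E\|Y(s)\|_F^2\le 4r^2N^{-2}\|(sI-X_{22})^{-1}\|_F^2\le K/N.$$

The function $Y$ is analytic outside this circle and vanishes at infinity. Cauchy's formula and Markov's inequality therefore give $\sup_{|s|\ge\rho_1}\|Y(s)\|\le K\epsilon$ with the required probability. Also $\|X_{11}\|\le K\epsilon$ with the required probability. The compression of $sG-I$ is thus $(X_{11}+Y)/s+O(\epsilon^2/|s|^2)$.

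(c) This expansion gives

$$L(s_0)=A(s_0)-\epsilon(\rho\,\xi/s_0+\Gamma)+O(\epsilon^2).$$

Here $\xi$ is a standard Gaussian $r\times r$ matrix coming from $X_{11}$, and $\Gamma$ is tight and independent of $\xi$. Orthogonal changes of basis on the left and right make $A(s_0)$ diagonal and preserve this description.

Divide column $j$ by $\sigma_j(A(s_0))+\epsilon$, and put $t_j=\epsilon/[\sigma_j(A(s_0))+\epsilon]$. Every subsequence has a further subsequence along which $s_0$ and the $t_j$ converge and $\Gamma$ converges in law. The normalized determinant then converges in law to

$$\det\big[\operatorname{diag}(1-t_j)-(\rho\,\xi/s_0+\Gamma)\operatorname{diag}(t_j)\big].$$

For each $\Gamma$ this is a nonzero polynomial in $\xi$, since it equals one when $\rho\xi/s_0+\Gamma=-I$. The limit is almost surely nonzero, so the reciprocal of the normalized determinant is tight.

(d) Let $X=W_1/\rho$, and let $e_1,\dots,e_r$ be the columns of $U$. Define $e_{j+r}$ by normalizing the component of $Xe_j$ orthogonal to $e_1,\dots,e_{j+r-1}$. Given $Xe_1,\dots,Xe_{j-1}$, the vector $Xe_j$ has law $\mathcal N(0,I/N)$. Hence

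$$\mathbb E\|Xe_j-e_{j+r}\|^2\le K(j+r)/N.$$

With the required probability, $X$ is therefore within $K\ell\epsilon$ of the isometry $e_j\mapsto e_{j+r}$ on $\operatorname{span}(e_1,\dots,e_{r\ell})$. For $i\le r$ and $k<\ell$, the vector $X^ke_i$ stays in this span, so

$$\|X^ke_i-e_{i+kr}\|\le(1+K\ell\epsilon)^k-1=o(\ell^{-1/2}).$$

This proves (d). ∎

From now on we work on the event of Lemma 1. When Assumption 1 is in force, we take $\rho_1<1-d$ and intersect this event with $\mathcal S$. Then $L^{-1}$ is analytic on $\operatorname{Re}s>1-d$, by Eq. (B1). The letter $K$ denotes a changing deterministic constant. It may depend on $\theta$ and other fixed parameters, but not on $N$. Since $\theta$ is arbitrary, bounds on this event give the stated results in probability.

## Appendix C: The quasi-steady state and a reduction of the exact covariance

**Proof of Claim 1.** Take $s_0=1$. Weyl's inequality gives

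$$\sigma_j(L(1))\le K[\sigma_j(A(1))+\epsilon].$$

Lemma 1(c) bounds the product of the left sides from below, so each of these inequalities can be reversed up to a constant.

Both $G(1)$ and its inverse are bounded. By Eq. (B1), $R(1)$ is therefore a bounded matrix plus a rank-$r$ matrix whose nonzero singular values are comparable to those of $L(1)^{-1}$. In particular, $\lambda_{r+1}\le K$.

Also, $\sigma_k(I-W)=\sigma_k+O(1)$ for $k\le r$, and $\sigma_{r+1}(I-W)\le K$. This gives the last $r$ eigenvalues and the bound $\lambda_{N-r}\ge1/K$. That lower bound absorbs the bounded additive error in the first $r$ singular values of $R(1)$, which gives the formula for $\lambda_k$.

Finally, $\|\Sigma^{-1}\|\to0$. Hence $\lambda_1\to\infty$ if $p\to0$, whereas $\lambda_1\asymp1$ along any subsequence on which $p$ is bounded below. ∎

For the exact covariance, integrals are taken over $s=1+i\omega$, with the finite measure $d\nu=c(\omega)\,d\omega/|s|^2$. For a complex row vector $y$, define

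$$h_y(s)=s\,yG(s)U=\sum_{k\ge0}s^{-k}yW_1^kU,$$

$$\mathcal N(y)^2=\int\|h_yL^{-1}\|^2d\nu,\qquad \mathcal I=\int\|L^{-1}\|^2d\nu .$$

Note that $\|h_y(s)\|\le K\|y\|$ for $|s|\ge\rho_1$.

**Lemma 2.** *With constants depending on $c$ only through upper and lower bounds on $\nu(\mathbb R)$,*

$$K^{-1}\mathcal N(y)-K\|y\|\le(yCy^*)^{1/2}\le K\mathcal N(y)+K\|y\|, \tag{C1}$$

$$\lambda_{N-r}\ge1/K,\qquad\lambda_1\asymp1+\mathcal I. \tag{C2}$$

*Proof.* On $\operatorname{Re}s=1$, all singular values of $G(s)$ are comparable to $1/|s|$. Thus Eq. (C1) follows from $yR=yG+h_yL^{-1}V^TG$ and the triangle inequality.

If $yV=0$, then $y=yR(sI-W_1)(I-VV^T)$, so $\|yR\|\ge\|y\|/(K|s|)$. The min–max principle gives $\lambda_{N-r}\ge1/K$.

Clearly $\mathcal N(y)^2\le K\mathcal I\|y\|^2$. As $y$ runs over the rows of $U^T$, the vectors $h_y$ form the matrix $I+O(\epsilon)$, by Lemma 1(b). The sum of their values $\mathcal N(y)^2$ is therefore at least $\mathcal I/4$. This proves Eq. (C2). ∎

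If $p\to0$, then $\sigma_r(L(s))\to0$ uniformly for $|\omega|\le1$. Hence

$$p\to0\quad\Longrightarrow\quad\mathcal I\to\infty, \tag{C3}$$

provided $\nu([-1,1])$ is bounded below.

## Appendix D: Counting amplified components

We first separate the $r$ gains by a polynomial change of basis.

**Lemma 3.** *There are a deterministic $s_0\in[1,2]$ and a matrix polynomial $J(s)$, of degree at most $r-1$ and with coefficients bounded by one, such that:*

- *$\sigma_j(A(s_0))\asymp a_j$ for every $j$;*
- *$|\det J(s_0)|\ge1/K$;*
- *the coefficients in column $j$ of $A(s)J(s)$ are at most $a_j$ in absolute value.*

*Proof.* For each $j$, choose a minor attaining $\Delta_j$ and divide it by $\Delta_j$. By compactness, the product of these $r$ normalized polynomials has modulus at least $1/K$ somewhere on $[1,2]$. Call that point $s_0$.

Every normalized minor is bounded on $[1,2]$, so the largest $j\times j$ minor of $A(s_0)$ is comparable to $\Delta_j$. It is also comparable to the product of the $j$ largest singular values. This proves the first assertion.

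Apply Gaussian elimination with complete pivoting to $A(s_0)$, and permute the rows and columns of $A$ accordingly. The unit triangular factors have entries bounded by one, and each pivot is at most twice the preceding one in modulus. The $j$th pivot is therefore comparable to $a_j$. The leading principal minors $m_j(s)$, with $m_0=1$, then satisfy $|m_j(s_0)|\asymp\Delta_j$.

Let column $j$ of $J$ consist of the cofactors along the last row of the leading $j\times j$ block, divided by $\Delta_{j-1}$ and padded with zeros. Then $J$ is triangular, with diagonal entries $m_{j-1}/\Delta_{j-1}$. Each entry in column $j$ of $AJ$ is zero or, up to sign, a $j\times j$ minor divided by $\Delta_{j-1}$. Undoing the permutations completes the proof. ∎

Use this $s_0$ in Lemma 1. Note that $g\asymp g_r$ and $1/K\le g_j\le\sqrt N$. Lemmas 1(b) and 3 give

$$L(s)J(s)=H(s)\operatorname{diag}(1/g_j),\qquad\|H(s)\|\le K|s|^r\quad(|s|\ge\rho_1). \tag{D1}$$

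Write $D=\prod_jg_j$ and $\langle s\rangle=2+|s|$.

**Lemma 4.** *For $\operatorname{Re}s\ge1-d/2$,*

$$|\det L(s)|\ge D^{-1}\langle s\rangle^{-K},\qquad\|L(s)^{-1}\|\le g\langle s\rangle^K.$$

*Also, $\|L(s_0)^{-1}\|\ge g/K$.*

*Proof.* For $k\le r$ and $|s|\ge\rho_1$, Weyl's inequality gives

$$\prod_{j\le k}\sigma_j(L(s))\le K\sum_{l=0}^k\epsilon^{k-l}\Delta_l|s|^l\le\frac{K|s|^k}{g_1\cdots g_k}. \tag{D2}$$

Thus $\psi=Ds^{-r}\det L(s)$ is analytic and bounded by $K$ as a function of $\zeta=1/s$ on $|\zeta|<1/\rho_1$. By Lemma 1(c), its modulus at $\zeta=1/s_0$ is at least $1/K$.

Choose $\rho_2\in(\rho_1,1-d)$. Jensen's formula bounds the number of zeros $\zeta_i$ in $|\zeta|<1/\rho_2$ by $K$. Divide out their Blaschke factors in that disc, and apply Harnack's inequality to the logarithm of the modulus of the quotient. This gives

$$|\psi|\ge K^{-1}\prod_i|\zeta-\zeta_i|\qquad\text{for }|\zeta|\le1/(1-d).$$

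No $\zeta_i$ is zero, because $\psi$ equals $D/\det\Sigma$ at $\zeta=0$. Each $\beta_i=1/\zeta_i$ is an eigenvalue of $W$, so $|s-\beta_i|\ge d/2$. Consequently

$$\left|\frac1s-\frac1{\beta_i}\right|\ge\frac{|s-\beta_i|}{|s|(|s|+|s-\beta_i|)}\ge\frac1{K|s|^2}.$$

This proves the determinant bound. Equation (D2) with $k=r-1$ bounds the adjugate of $L$, and hence its inverse. The last assertion follows from $\sigma_r(L(s_0))\le K(a_r+\epsilon)$. ∎

We also use the following elementary bound. If $|s|\ge\rho$ and $s$ is at distance at least $\eta'>0$ from all roots of $\det J$, then

$$|\det J(s)|\ge\langle s\rangle^{-K}, \tag{D3}$$

where $K$ depends on $\eta'$. This follows by factoring $\det J(s)/\det J(s_0)$, which has at most $r^2$ roots.

Finally, put $s_\pm=1\pm\sqrt{1-\rho^2}$ and

$$w(s)=q\,\frac{s-s_+}{s-s_-}.$$

Since $s_+s_-=\rho^2$ and $q=\rho/s_+$, this maps the exterior of $|s|=\rho$ onto the unit disc. It maps the half-plane $\operatorname{Re}s\ge1$, with infinity, onto $|w|\le q$.

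**Proof of Claim 3.** Fix a small $\eta>0$ with $qe^\eta<1$, and let $n_1,\dots,n_r$ be nonnegative integers. The constants in the next two bounds do not depend on the $n_j$.

*Upper bound.* Choose $\rho_1$ close to $\rho$, and $\eta_1\in(0,d/2)$ small, so that

$$\sup_{\operatorname{Re}s\ge1-\eta_1}|w(s)|\le qe^\eta\min_{|s|=\rho_1}|w(s)|.$$

The functions $\psi_j=s^{-r}(h_yJ)_j$ are analytic on $|s|\ge\rho_1$, including infinity, and are bounded by $K\|y\|$. Require $\psi_j$ to vanish to order $n_j$ at $s_+$ and to order $n'$ at infinity. This imposes at most $\sum_jn_j+rn'$ linear conditions on $y$. The maximum principle, applied to $\psi_js^{n'}/w^{n_j}$, gives

$$|\psi_j(s)|\le K|s|^{-n'}(qe^\eta)^{n_j}\|y\|\qquad(\operatorname{Re}s\ge1-\eta_1). \tag{D4}$$

By Eq. (D1),

$$h_yL^{-1}=h_yJ\operatorname{diag}(g_j)H^{-1},\qquad\det H=D\det L\det J.$$

Around any $s$ with $\operatorname{Re}s=1$, there is a circle of radius at most $\eta_1$ that stays at distance at least $\eta_1/(4r^2)$ from the roots of $\det J$. On that circle, Lemma 4 and Eq. (D3) give $\|H^{-1}\|\le\langle s\rangle^K$. Since $h_yL^{-1}$ is analytic inside the circle,

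$$\|h_y(s)L(s)^{-1}\|\le\langle s\rangle^{K}\max_j\max_{|s'-s|\le\eta_1}g_j|\psi_j(s')|.$$

Choose the constant $n'$ large enough to cancel this power of $\langle s\rangle$. If $c$ is smooth, we may instead take $n'=0$. Equations (C1) and (D4) and the min–max principle yield

$$\sqrt{\lambda_k}\le K+K\max_jg_j(qe^\eta)^{n_j}\qquad\text{for }k>\sum_jn_j+rn'. \tag{D5}$$

*Lower bound.* Suppose that some $n_j$ is positive and that

$$b:=\min_{j:\,n_j>0}g_j(qe^{-\eta})^{n_j}\ge1.$$

Let $\phi=(\phi_1,\dots,\phi_r)$, where $\phi_j$ is a polynomial of degree less than $n_j$, or zero if $n_j=0$. Write $\|\phi\|=\max_j\max_{|w|=1}|\phi_j(w)|$. The function

$$h(s)=s^{-r^2}\phi(w(s))\operatorname{adj}J(s)=\sum_{k\ge0}h_k(\rho/s)^k$$

is analytic on $|s|\ge\rho$, including infinity, and is bounded there by $K\|\phi\|$. Parseval's identity gives $\sum_k\|h_k\|^2\le K\|\phi\|^2$.

By Lemma 1(d), we can choose $y$, depending linearly on $\phi$, so that

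$$y(W_1/\rho)^kU=h_k\quad(k<\ell),\qquad\|y\|\le K\|\phi\|.$$

Lemma 1(a) then gives $\|h_y-h\|\le K\rho_1^\ell\|\phi\|$ on $\operatorname{Re}s=1$.

Parametrize this line by $w=qe^{i\vartheta}$. Remove large $|\omega|$, and remove small neighborhoods of the roots of $\det J$. We obtain a set $\Theta$ of angles whose complement has measure at most $\eta/4$. On $\Theta$ we have $|s|\le K$, $|\det J|\ge1/K$ and $d\nu\ge d\vartheta/K$.

Now $h_yL^{-1}H=h_yJ\operatorname{diag}(g_j)$ and $hJ=s^{-r^2}(\det J)\phi$. Therefore, for every $j$,

$$\mathcal N(y)\ge K^{-1}g_j\Big(\int_\Theta|\phi_j(qe^{i\vartheta})|^2d\vartheta\Big)^{1/2}-K\sqrt N\rho_1^\ell\|\phi\|. \tag{D6}$$

We use the following consequence of the trigonometric Remez inequality [16]. If a complex trigonometric polynomial of degree at most $n$ has modulus at most one outside a set of measure $\mu\le1$, then its maximum modulus is at most $e^{2n\mu}$.

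By Chebyshev's inequality, $|\phi_j|^2\le(4/\eta)\int_\Theta|\phi_j|^2$ outside a set of angles of measure at most $\eta/2$. Hence

$$\max_{|w|=1}|\phi_j|\le q^{-n_j}\max_{|w|=q}|\phi_j|\le K(qe^{-\eta})^{-n_j}\Big(\int_\Theta|\phi_j|^2\Big)^{1/2}.$$

The first inequality is the maximum principle for $\phi_j/w^{n_j}$ outside $|w|=q$.

Take $j$ attaining $\|\phi\|$ in Eq. (D6). Since $\sqrt N\rho_1^\ell\to0$, we obtain $\mathcal N(y)\ge b\|\phi\|/K$. Thus $\phi\mapsto y$ is injective, and $\mathcal N(y)\ge b\|y\|/K$ on a space of dimension $\sum_jn_j$. Equation (C1) gives

$$\sqrt{\lambda_k}\ge b/K-K\qquad\text{for }k\le\sum_jn_j. \tag{D7}$$

*Conclusion.* Let $t\ge4K^2$. In Eq. (D5), take each $n_j$ minimal subject to $2Kg_j(qe^\eta)^{n_j}\le\sqrt t$. In Eq. (D7), take each $n_j$ maximal subject to $g_j(qe^{-\eta})^{n_j}\ge3K\sqrt t$, or zero if there is no such integer. These choices give

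$$\frac{\log(1/q)}{\log(1/q)+\eta}\,\Phi(t)-K\le n(t)\le\frac{\log(1/q)}{\log(1/q)-\eta}\,\Phi(t)+K.$$

Since $\eta$ is arbitrary, part (a) follows.

For smooth $c$, Eq. (D5) with $n'=0$ gives

$$\lambda_{rn+1}\le K\big[1+g^2(qe^\eta)^{2n}\big]\qquad(n\ge0).$$

For fixed $k$, use Eq. (D7) with $n_j=k$ at the largest gain and all other $n_j=0$. This gives $\lambda_k\ge g^2/K$ when $g$ exceeds a constant. For smaller $g$, the same bound follows from Eq. (C2).

Summing these bounds, and using $\lambda_{N-r}\ge1/K$ and $g^2\le N$, gives $\operatorname{tr}C\asymp N$ and $\operatorname{tr}C^2\asymp N+g^4$. This proves part (b). ∎

## Appendix E: Smooth inputs with a varying timescale

**Proof of Claim 2.** For $\tau_x\ge1$, the quantities $\nu(\mathbb R)$ and $\nu([-1,1])$ are bounded above and below uniformly. Lemma 2 and Eq. (C3) therefore apply uniformly.

Suppose $\tau_x$ is bounded along a subsequence. Then $c$ lies between two fixed smooth spectral densities. Since $C$ is monotone in $c$, Claim 3(b) gives $\lambda_k\asymp g^2$ for every fixed $k$ along that subsequence.

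Suppose instead that $p$ is bounded below along a subsequence. Then $g\asymp1$, and Lemma 4 gives $\mathcal I\le K\int\langle s\rangle^Kc(\omega)\,d\omega\le K$. Thus $\lambda_1\asymp\lambda_{N-r}\asymp1$. Both conditions are therefore necessary.

Now let $p\to0$ and $\tau_x\to\infty$. For $t\le d/2$, put

$$M(t)=\max_{|s-1|\le t}\|L(s)^{-1}\|.$$

By Lemma 4, the functions $L^{-1}/g$ form a normal family on $\operatorname{Re}s>1-d/2$, and no limit of this family vanishes identically. The identity theorem gives $M(d/4)\ge g/K$, while Lemma 4 gives $M(d/2)\le Kg$.

By the three-circles theorem, $\log M$ is convex in $\log t$. Consequently,

$$M(t_2)\le(t_2/t_1)^KM(t_1)\qquad(0<t_1\le t_2\le d/4).$$

Set $F(\zeta)=L(1+\zeta/\tau_x)^{-1}/M(1/\tau_x)$. The last inequality, together with Lemma 4 for $|\zeta|>d\tau_x/4$, shows that

$$\|F(\zeta)\|\le K(1+|\zeta|)^K$$

whenever $|\zeta|\le2$ or $\zeta$ is imaginary. Also, $\max_{|\zeta|\le1}\|F\|=1$. A second application of normal families and the identity theorem gives $\int_{-1}^1\|F(ix)\|^2dx\ge1/K$.

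Substituting $\omega=x/\tau_x$, and using the rapid decay of $c_0$, we find

$$\mathcal I\ge M(1/\tau_x)^2/K,\qquad\int\omega^2\|L^{-1}\|^2d\nu\le K\tau_x^{-2}M(1/\tau_x)^2.$$

Impose the $r$ linear conditions $h_y(1)=0$. Cauchy's estimate for $h_y'$ then gives $\|h_y(1+i\omega)\|\le K|\omega|\,\|y\|$. By Lemma 2,

$$\lambda_{r+1}\le K(1+\mathcal I/\tau_x^2),\qquad\lambda_1\asymp1+\mathcal I.$$

Since $\mathcal I\to\infty$ by Eq. (C3), the ratio tends to zero. ∎

## Appendix F: The threshold for rough inputs

Put $m=\lfloor r/2\rfloor$. For $r\ge2$, we have $\alpha_r=2(r-1+m)-2$.

**Proof of Claim 4(a).** The case $p\to0$ follows from Eqs. (C2) and (C3). Suppose $\liminf p>0$.

On every fixed annulus $1\le|s|\le\Lambda$, we have $L(s)=-P+o(1)$. Thus $\det L$ has winding number zero on $|s|=1$. At infinity, $\det L\sim s^r/\det\Sigma$. By the argument principle, $\det L$ has exactly $r$ zeros $\beta_1,\dots,\beta_r$ in $|s|>1$, counted with multiplicity. They tend to infinity with $N$, they are eigenvalues of $W$, and the nonreal ones occur in conjugate pairs.

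The quotient $\det L(s)/\prod_j(1-s/\beta_j)$ is analytic and nonzero on $|s|\ge1$, including infinity. On $|s|=1$ its modulus is $|\det P|+o(1)$. By the minimum principle, its modulus is at least $1/K$ throughout. Since $\|\operatorname{adj}L\|\le K|s|^{r-1}$,

$$\|L(s)^{-1}\|\le K|s|^{r-1}\prod_{j=1}^r\left(1+\frac{|s|}{|s-\beta_j|}\right).$$

By symmetry, it suffices to consider $s=1+i\omega$ with $\omega\ge0$. Stability gives

$$|s-\beta_j|\ge\max\{d,\,|\omega-\operatorname{Im}\beta_j|\}.$$

The factors with $\operatorname{Im}\beta_j\le0$ are therefore bounded. At most $m$ zeros have positive imaginary part, and we list these first. For $r\ge2$,

$$\|L(s)^{-1}\|^2\frac{c(\omega)}{|s|^2}\le K\prod_{j=1}^m\left(\frac1{|s|}+\frac1{|s-\beta_j|}\right)^2.$$

Each factor is bounded and has a bounded integral over $\omega$, uniformly in $\beta_j$. Thus $\mathcal I\le K$. For $r=1$, the only zero is real, so $\|L^{-1}\|\le K$ and again $\mathcal I\le K$. Equation (C2) completes the proof. ∎

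**Proof of Claim 4(b).** Set $\Omega=N^{1/(8r)}$ and $\delta=1/\log\Omega$. Define coefficients $b_j$ by

$$(1+t^2)^m(1+t)^{r-2m}=1+\sum_{j=1}^rb_jt^j.$$

Let $T$ be the $r\times r$ companion matrix with entries

$$T_{j+1,j}=\delta,\qquad T_{1j}=-b_j\delta^{1-j}\Omega^{-j},$$

and zeros elsewhere. Then

$$\det(I-sT)=(1+s^2/\Omega^2)^m(1+s/\Omega)^{r-2m}. \tag{F1}$$

Also $T=\delta S+O(1/\Omega)$, where $S$ is the lower shift matrix.

Take $W_0=OT^{-1}O^T$, for any $N\times r$ matrix $O$ with orthonormal columns. This matrix is EP, and its nonzero singular values are at least $1/\|T\|\to\infty$. Write $U=O\tilde U$ and $V=O\tilde V$, with $\tilde U$ and $\tilde V$ orthogonal. Then

$$A(s)=\tilde V^T(sT-I)\tilde U. \tag{F2}$$

*Stability.* For $\operatorname{Re}s\ge1-d$, Eq. (F1) gives

$$|\det(I-sT)|\ge K^{-1}\Omega^{-m}\max\{1,|s|/\Omega\}^r.$$

The adjugate has norm at most $K|s|^{r-1}$, so $\|A^{-1}\|\le K\Omega^{r-1+m}\le KN^{1/4}$. Lemma 1(b) now gives $\|EA^{-1}\|\to0$ uniformly on this half-plane. Hence $L$ is invertible there, and

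$$L^{-1}=A^{-1}(I+o(1)). \tag{F3}$$

By Eq. (B1), $\Pr(\mathcal S)\to1$.

*Amplification.* Let $e_1,\dots,e_r$ now denote the standard basis of $\mathbb R^r$. Uniformly for $|s|\ge\delta^{-2}$, we have $I-sT=-s\delta(S+o(1))$. Therefore

$$\operatorname{adj}(I-sT)=(s\delta)^{r-1}\big(e_re_1^T+o(1)\big). \tag{F4}$$

For $s=1+i\omega$ with $|\omega-\Omega|\le1$, Eq. (F1) gives $|\det(I-sT)|\le K\Omega^{-m}$. Integrating over this interval yields

$$\mathcal I\ge K^{-1}\delta^{2r-2}\Omega^{\alpha_r-\alpha}\to\infty. \tag{F5}$$

*Only one component dominates.* Let $y$ be a unit vector with $yOe_r=0$. For $|s|\le\delta^{-2}$, the determinant in Eq. (F1) is close to one. These frequencies contribute at most a fixed power of $\log\Omega$ to $\mathcal N(y)^2$, which is $o(\mathcal I)$ by Eq. (F5).

For $|s|\ge\delta^{-2}$, Eq. (F2) gives

$$h_yA^{-1}=(s\,yGO)(sT-I)^{-1}\tilde V.$$

Here $s\,yGO=yO+O(1/|s|)$, whose last coordinate is $o(1)$. Equations (F3) and (F4) then give $\|h_yL^{-1}\|=o(1)\|L^{-1}\|$, uniformly in $y$ and $s$.

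Thus $\mathcal N(y)^2=o(\mathcal I)\|y\|^2$ on a subspace of codimension one. Lemma 2 gives $\lambda_2=o(\mathcal I)$ and $\lambda_1\asymp\mathcal I$. ∎
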